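# Ellipsoidal Sections and Exact Semidefinite Duality in Nonconvex Quadratic Minimization over Smooth Convex Bodies

Claude

*Autonomous unpublished manuscript*

Quadratic minimization over a Euclidean ball or sphere has no duality gap. We prove a converse. Let $K\subset\mathbb R^n$, $n\ge 232$, be a convex body with $C^\infty$ boundary. If one semidefinite relaxation, of any finite size, is exact for all quadratic objectives on $K$, or on $\partial K$, then $K$ has ellipsoidal sections of codimension at most seven through a dense open set of boundary points. In the same dimensions, a compact set $\{p\le0\}$, where the polynomial $p$ defines a nonsingular complex projective hypersurface, has such a relaxation if and only if it is an ellipsoid. For $n\ge7$ and $1<p<\infty$, the $\ell_p$ ball and sphere have one if and only if $p=2$.

*Keywords:* nonconvex quadratic minimization, stability of Lagrangian duality, spectrahedral shadows, sums of squares, Fubini–Pick cubic form.

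## 1. Introduction

Let $K\subset\mathbb R^n$ be compact. We consider the problems

$$(Q_1)\qquad \min\{\tfrac12x^TAx+b^Tx:\ x\in K\},$$

$$(Q_2)\qquad \min\{\tfrac12x^TAx+b^Tx:\ x\in \partial K\},$$

where $A$ is an arbitrary symmetric matrix and $b\in\mathbb R^n$.

For a Euclidean ball, Pham Dinh Tao and Le Thi Hoai An [13] show that neither problem has a duality gap, and they stress how rare such nonconvex problems are. They also observe that the result depends on how the constraint is written: with $\|x\|$ in place of $\|x\|^2$ the gap can be infinite. This raises a question. Is the Euclidean ball really special, or would other smooth bodies behave equally well if their constraints were written in the right way?

To allow for additional variables, redundant constraints and matrix multipliers, we use the following notion. A *spectrahedral shadow* is an affine image of an affine section of a cone of positive semidefinite matrices. We call a compact set $S\subset\mathbb R^n$ **stable** if

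$$M(S)=\operatorname{conv}\{(x,xx^T):x\in S\}$$

is a spectrahedral shadow. Equivalently, some semidefinite relaxation that does not depend on $(A,b)$ is exact for all $(A,b)$. No bound is imposed on its size.

We prove the following.

* If $n\ge232$, $K$ is a convex body with $C^\infty$ boundary, and $K$ or $\partial K$ is stable, then $K$ has ellipsoidal sections of dimension at least $n-7$ through a dense open set of boundary points (Theorem 3.13).
* If $n\ge232$, $K=\{p\le0\}$ is compact and nonempty, and $p$ defines a nonsingular complex projective hypersurface, then $K$ is stable if and only if it is an ellipsoid. The same criterion holds for $\partial K$ (Corollary 3.14).
* If $n\ge7$ and $1<p<\infty$, the unit ball and the unit sphere of $\ell_p^n$ are stable only for $p=2$ (Theorem 3.8).

Known stable sets include balls with certain linear cuts ([6], [17]) and polytopes of small dimension [1]. Every compact semialgebraic curve is stable [15], so some hypothesis on the dimension is needed for $(Q_2)$. For *linear* objectives there is no rigidity, since smooth, positively curved semialgebraic convex bodies are spectrahedral shadows [10]. Blekherman, Smith and Velasco [3] classify the irreducible varieties on which the first relaxation is exact, which leaves larger relaxations open. Complexity results for general norms, such as those of [2], are conditional and concern growing dimension. They do not exclude an exact relaxation in any given dimension.

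The closest earlier work is that of Scheiderer [14], who found the first convex semialgebraic sets that are not spectrahedral shadows. His method has been applied to separable states [8] and extended to copositive matrices [5]. We use it in Lemmas 3.1 and 3.2. The new steps are to turn it into a condition on the Fubini–Pick cubic form of $\partial K$, to show that in high dimension this condition leaves the form at most seven variables, and to integrate the resulting differential equations. To our knowledge, no rigidity theorem of this kind was known for smooth convex bodies.

Section 2 shows which formulations the definition covers. Section 3 contains the results and their proofs.

## 2. Examples

Throughout, a *quadratic* is a real polynomial of degree at most two.

**Lagrangian duality for an arbitrary quadratic description.** Suppose that

$$S=\{x:\ \text{there is } z \text{ with } g_i(x,z)\le0,\ i=1,\dots,m\},\tag{2.1}$$

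where the $g_i$ are quadratics. Assume that the Lagrangian dual of this description has no gap for any quadratic objective in $x$.

Replace $(1,x,z)(1,x,z)^T$ by a positive semidefinite matrix with first entry $1$, impose the linearized constraints, and project to the entries that stand for $(x,xx^T)$. This gives a spectrahedral shadow $R\supset M(S)$. The infimum of a linearized objective over $R$ lies between the dual and primal values. Hence $R$ and the compact convex set $M(S)$ have the same support function. Therefore $R=M(S)$, and $S$ is stable.

**Higher relaxations.** The same argument applies to any spectrahedral shadow containing $M(S)$. Thus $S$ is stable whenever a moment relaxation of some fixed order, for some polynomial description of $S$, is exact for all quadratic objectives.

**Ellipsoids.** By [13, Corollaries 3.4 and 3.9] and the first example, Euclidean balls and spheres are stable. Stability is preserved by affine changes of coordinates, so every ellipsoid and its boundary are stable.

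## 3. Stability and the structure of the feasible sets of $(Q_1)$ and $(Q_2)$

### 3.1. A necessary condition for stability

The first lemma is a form of the factorization results in [9], [14] and [8].

**Lemma 3.1.** *A stable set $S$ is semialgebraic. Moreover, there is a finite-dimensional space $\mathcal U$ of semialgebraic functions on $S$ such that every quadratic that is nonnegative on $S$ is a sum of squares of elements of $\mathcal U$.*

*Proof.* A probability measure with zero covariance is a point mass. Hence $S=\{x:(x,xx^T)\in M(S)\}$, which is semialgebraic.

Write $M(S)=\pi(\{X\in\mathcal A:X\succeq0\})$, with $\mathcal A$ an affine space and $\pi$ an affine map. After restricting to the largest range of a feasible matrix, we may assume that $\mathcal A$ contains a positive definite matrix. Choose semialgebraically a feasible $X(x)$ with $\pi(X(x))=(x,xx^T)$.

A quadratic $f\ge0$ on $S$ defines an affine function $\hat f\ge0$ on $M(S)$. Semidefinite duality gives $B\succeq0$ and $c\ge0$ with $\hat f(\pi(X))=\operatorname{tr}(BX)+c$ on $\mathcal A$. Thus

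$$f(x)=\|B^{1/2}X(x)^{1/2}\|_F^2+c .$$

Take for $\mathcal U$ the span of $1$ and the entries of $X(x)^{1/2}$. □

**Lemma 3.2.**

(i) *Let $v_j\to v$ pointwise, where these functions take values in $\mathbb R^N$ and the components of $v$ are linearly independent. If $G_j\succeq0$ and $v_j^TG_jv_j\to F$ pointwise, then $F=v^TGv$ for some $G\succeq0$. In particular, the sums of squares from a finite-dimensional function space form a closed cone.*

(ii) *Let $\mathcal U$ be a finite-dimensional space of real analytic germs at $0\in\mathbb R^d$, and let $a_1,\dots,a_d$ be positive integers. Suppose that each $f_j$ is a sum of squares from $\mathcal U$, that $\varepsilon_j\downarrow0$, and that*

$$f_j(\varepsilon_j^{a_1}u_1,\dots,\varepsilon_j^{a_d}u_d)\to F(u)\qquad\text{for all }u\in\mathbb R^d .$$

*Then $F$ is a sum of squares of polynomials.*

*Proof.* (i) Choose $N$ points at which the values of $v$ form a basis. Evaluation at these points shows that $(G_j)$ is bounded. Pass to a convergent subsequence. It suffices here that each point lie in the domain of $v_j$ for large $j$.

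(ii) Give $u_i$ the weight $a_i$. Choose a basis $w_1,\dots,w_N$ of $\mathcal U$ adapted to the filtration by weighted order of vanishing. The lowest weighted homogeneous parts $p_i$ of the $w_i$, of weights $d_i$, are then linearly independent. Moreover

$$\varepsilon^{-d_i}w_i(\varepsilon^{a_1}u_1,\dots,\varepsilon^{a_d}u_d)\to p_i(u).$$

Apply (i). □

For cubic forms on a Euclidean space we write $C\equiv C'$ if $C-C'=\ell(u)|u|^2$ for a linear form $\ell$. A *sphere* means a round sphere in an affine subspace of any dimension.

We call $C$ **admissible** if the following holds for every sphere $\Sigma$, every $\beta\ne0$ and every quadratic $q$: when $\beta C+q>0$ on $\Sigma$, it agrees on $\Sigma$ with a sum of squares of quadratics.

**Lemma 3.3.** *Admissibility is preserved by $\equiv$, by isometries, by nonzero scalar multiples and by restriction to subspaces. The non-admissible forms on a given Euclidean space form an open set.*

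*Proof.* On a sphere, $|u|^2$ agrees with an affine function, which gives invariance under $\equiv$. The other invariances are immediate. For fixed $\Sigma,\beta,q$, strict positivity is an open condition on $C$. By Lemma 3.2(i), so is failure to be a sum of squares of quadratics. □

Put $d=n-1$. Call $x\in\partial K$ a **round point** if there are affine coordinates $(u,y)\in\mathbb R^d\times\mathbb R$ centred at $x$ such that $y>0$ on $K\setminus\{x\}$ and, near $x$,

$$K=\{y\ge\varphi(u)\},\qquad \varphi\in C^\infty,\qquad \varphi(u)=|u|^2+C_x(u)+O(|u|^4),\tag{3.1}$$

where $C_x$ is a cubic form. Round points form a relatively open subset of $\partial K$. If $K$ is a smooth compact domain, a point of $K$ farthest from the origin is round.

A change of the $y$-axis replaces $u$ by $u+yz$ for some vector $z$, and adds $2\langle z,u\rangle|u|^2$ to $C_x$. Thus $C_x$ is defined up to $\equiv$, isometry and scale. Its class is the classical Fubini–Pick form.

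**Proposition 3.4.** *If $K$ or $\partial K$ is stable, then $C_x$ is admissible on a dense open subset of the round points.*

*Proof.* A $C^\infty$ semialgebraic function is analytic, and every semialgebraic function on an analytic semialgebraic manifold is analytic on a dense open set [4]. So we may take a round point at which $\varphi$ and the restrictions to $\partial K$ of the functions of Lemma 3.1 are analytic. Write $C=C_x$.

We first show that every strictly positive polynomial of the form

$$F(u)=a|u|^4+|u|^2\ell(u)+\beta C(u)+q(u),\qquad a>0,\ \beta\neq0,\tag{3.2}$$

with $\ell$ linear and $q$ quadratic, is a sum of squares. Replacing $F(u)$ by $F(-u)$ if necessary, assume $\beta>0$. By (3.1) and compactness there are $c_1,c_2>0$ such that, on $K$,

$$y\ge c_1|u|^2,\qquad y-|u|^2\ge C(u)-c_2y^2 .$$

Put $U=u/\varepsilon$, $Y=y/\varepsilon^2$ and $\sigma=(Y-|U|^2)/\varepsilon$. Then

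$$f_\varepsilon=aY^2+Y\ell(U)+\beta\sigma+q(U)$$

is a quadratic in $(u,y)$. On $K$ we have

$$Y\ge c_1|U|^2,\qquad \sigma\ge C(U)-c_2\varepsilon Y^2.\tag{3.3}$$

We claim that $f_\varepsilon\ge0$ on $K$ for small $\varepsilon$. Otherwise there are points of $K$ with $f_\varepsilon<0$ along a sequence $\varepsilon\to0$. By (3.3),

$$f_\varepsilon\ge(a-\beta c_2\varepsilon)Y^2-O(1+Y^{3/2}).$$

So $Y$ and $U$ are bounded along this sequence, and then $\sigma$ is bounded too. Hence $Y-|U|^2\to0$. At a limit point of the $U$'s, (3.3) gives $F\le0$, a contradiction.

By Lemma 3.1, the functions $f_\varepsilon(u,\varphi(u))$ are sums of squares from one finite-dimensional space of analytic germs. Since $f_\varepsilon(\varepsilon U,\varphi(\varepsilon U))\to F(U)$, Lemma 3.2(ii) shows that $F$ is a sum of squares of polynomials. These necessarily have degree at most two.

Now let $\beta C+q>0$ on a sphere with centre $u_0$ and radius $r$. Let $P$ be the orthogonal projection onto the normal space of its affine hull. For large $a$, the polynomial

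$$\beta C+q+a\big[(|u-u_0|^2-r^2)^2+|P(u-u_0)|^2\big]$$

is strictly positive, by coercivity and compactness. It has the form (3.2), and restricting it to the sphere proves admissibility. □

### 3.2. A non-admissible cubic form, and the $\ell_p$ balls

Sums of squares for cubics on spheres and for quartics such as (3.2) are studied in [11] and [18]. We need a counterexample whose cubic part has only three variables. We obtain it from a variant of Stengle's sextic [16].

**Lemma 3.5.** *The polynomial $(2W^2+X^3+2X)^2-2X^3$ is not a sum of squares of polynomials.*

*Proof.* Give $X$ and $W$ the weights $2$ and $3$. In a representation as a sum of squares, each squared polynomial has weight at most $6$. So it equals $a_iW^2+b_i(X)W+r_i(X)$ with $\deg b_i\le1$. After an orthogonal change of these polynomials, $a_1=2$ and the other $a_i$ vanish. Comparing coefficients gives

$$4r_1+\sum b_i^2=4(X^3+2X),\qquad \sum r_i^2=(X^3+2X)^2-2X^3 .$$

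Hence all $r_i(0)$ vanish, and then all $b_i(0)$ vanish. So $r_1=X^3+2X-\gamma X^2$ for some $\gamma\ge0$, and

$$\sum_{i\ge2}r_i^2=2\gamma X^5-\gamma^2X^4+(4\gamma-2)X^3 .$$

The right side has odd degree for every $\gamma$, which is impossible. □

Below, $\mathbb C$ is regarded as $\mathbb R^2$.

**Lemma 3.6.** *There is a quadratic $q$ on $\mathbb C\times\mathbb C\times\mathbb R$ such that*

$$\Phi(\zeta,\eta,t)=t|\eta|^2+q(\zeta,\eta,t)$$

*is strictly positive on $\{t\ge|\zeta|^2\}$, but is not a sum of squares of quadratics on $\{t=|\zeta|^2\}$.*

*Proof.* Put

$$G=t|\eta|^2-2\operatorname{Re}(\zeta\eta)+1=|\zeta\eta-1|^2+(t-|\zeta|^2)|\eta|^2 .$$

On $\{t\ge|\zeta|^2\}$ this function is nonnegative. Its zero set there is the surface

$$Z:\quad \zeta=\rho e^{i\theta},\quad \eta=1/\zeta,\quad t=\rho^2\qquad(\rho>0).$$

For $0<s\le1$ define

$$g=t+3-\operatorname{Re}(3\zeta+\eta),\qquad k=t^2-3t+3-|\eta|^2,\qquad f_s=\big(g+s^4(t-1)\big)^2-\tfrac14s^6k .$$

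Each $f_s$ is a quadratic. On $Z$,

$$g=\frac{(\rho-1)^3}{\rho}+\Big(3\rho+\frac1\rho\Big)(1-\cos\theta),\qquad k=\frac{(\rho^2-1)^3}{\rho^2}.$$

We have $f_s\ge0$ on $Z$. This is clear for $\rho\le1$. For $\rho>1$, use $(a+b)^2\ge a^{1/2}b^{3/2}$ with $a=(\rho-1)^3/\rho$ and $b=s^4(\rho^2-1)$. This gives

$$\big(g+s^4(t-1)\big)^2\ge s^6k\Big(\frac{\rho}{\rho+1}\Big)^{3/2}\ge\tfrac14s^6k .$$

Now substitute $\rho=1+s^2X$ and $\theta=s^3W$. As $s\to0$,

$$s^{-12}f_s\to(2W^2+X^3+2X)^2-2X^3 .$$

By Lemmas 3.2(ii) and 3.5, some $f=f_s$ is not a sum of squares of quadratics on $Z$. Put $N=1+t^2+|\eta|^2$. By Lemma 3.2(i), the same is true of $f+\delta N$ for some $\delta>0$.

We claim that $f+\delta N+jG>0$ on $\{t\ge|\zeta|^2\}$ for some integer $j\ge1$. Otherwise choose for each $j$ a point where this fails. Since $|f|=O(N)$ on this set, $G/N\to0$ along the sequence. A bounded subsequence would have a limit point in $Z$ with $f+\delta N\le0$, which is impossible. So $N\to\infty$, and we may assume

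$$(\zeta,\eta,t)/\sqrt N\to(0,\eta_\infty,t_\infty).$$

From $G\ge(\sqrt t\,|\eta|-1)^2$ we get $t|\eta|^2/N\to0$. Hence $t_\infty=0$ or $\eta_\infty=0$. In both cases

$$f/N\to\big((1+s^4)t_\infty-\operatorname{Re}\eta_\infty\big)^2-\tfrac14s^6\big(t_\infty^2-|\eta_\infty|^2\big)\ge0 .$$

This contradicts $f/N\le-\delta$ and proves the claim. Take $\Phi=G+(f+\delta N)/j$. □

**Proposition 3.7.** *Let $X$ and $V$ be orthogonal subspaces of dimensions $2$ and $3$. Let $t\ne0$ be a linear form on $V$, and let $Q$ be a positive semidefinite quadratic form on $V$ that is definite on $\ker t$. If*

$$C(x+v)\equiv t(v)Q(v)\quad\text{on }X\oplus V,$$

*then $C$ is not admissible.*

*Proof.* We may assume $C=tQ$. Identify $X$ isometrically with $\mathbb C$. Choose $e\in V$ with $t(e)=1$ and a linear isomorphism $J:\mathbb C\to\ker t$ such that

$$Q(J\eta+\tau e)=|\eta|^2+c\tau^2,\qquad c\ge0 .$$

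Use the coordinates $u=\varepsilon\zeta+\varepsilon^{3/2}J\eta+\varepsilon^2\tau e$. The sphere $|u|^2=t(u)$ becomes

$$\tau=|\zeta|^2+\varepsilon|J\eta+\varepsilon^{1/2}\tau e|^2 .\tag{3.4}$$

On this sphere $\tau\ge|\zeta|^2$. So, with $q$ from Lemma 3.6,

$$\varepsilon^{-5}C+q(\zeta,\eta,\tau)=\Phi(\zeta,\eta,\tau)+c\varepsilon\tau^3>0 .$$

If $C$ were admissible, this would be a sum of squares of quadratics on (3.4). Using (3.4), we can remove the monomial $(\operatorname{Re}\zeta)^2$ from each of these quadratics. The remaining monomials of degree at most two are linearly independent on $\{\tau=|\zeta|^2\}$.

For fixed $(\zeta,\eta)$ and small $\varepsilon$, equation (3.4) has a solution $\tau_\varepsilon$ tending to $|\zeta|^2$. Lemma 3.2(i) now makes $\Phi$ a sum of squares of quadratics on $\{\tau=|\zeta|^2\}$, a contradiction. □

**Theorem 3.8.** *Let $n\ge7$ and $1<p<\infty$. The unit ball of $\ell_p^n$ is stable if and only if $p=2$. The same holds for the unit sphere.*

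*Proof.* The case $p=2$ is in Section 2. Let $p\ne2$. Every boundary point $x$ with positive coordinates is round. Scale the coordinate directions so that the quadratic Taylor term of $\sum x_i^p$ at $x$ is $|w|^2$. The tangent space and, up to a nonzero factor, the cubic form are then

$$\sum x_i^{p/2}w_i=0,\qquad C_x\equiv\sum x_i^{-p/2}w_i^3 .$$

Take $x$ proportional to $(s,s,s,s,1,\dots,1)$ and let $s\to0$. The tangent space tends to $\{\sum_{i\ge5}w_i=0\}$, and the suitably normalized cubic tends to $w_1^3+\dots+w_4^3$.

The limiting space contains a plane $X$ supported on the coordinates $i\ge5$. On the subspace $V$ of vectors $(t+a,t-a,t+b,t-b,0,\dots,0)$, the limiting cubic is $t(4t^2+6a^2+6b^2)$. It is not admissible, by Proposition 3.7.

By Lemma 3.3, $C_x$ is non-admissible on a nonempty open set of round points. Proposition 3.4 shows that neither the ball nor the sphere is stable. □

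### 3.3. Admissible cubic forms in high dimension

For a cubic form $D$, let $\operatorname{ess}D$ be the codimension of $\{w:\partial_wD=0\}$. This is the least number of linear forms in which $D$ can be written. We use $T$ for the symmetric trilinear form of the cubic under discussion, and $T(e)$ for the bilinear form $T(e,\cdot,\cdot)$.

**Lemma 3.9.** *Let $D$ be a real cubic form with the following properties.*

(a) *$D$ is not the product of a nonzero linear form and a semidefinite quadratic form of rank at least three.*

(b) *If $D(e)=0$, there is no plane $\Pi$ such that $T(e,e,\Pi)=0$ and $T(e)$ is definite on $\Pi$.*

*Then $\operatorname{ess}D\le7$.*

*Proof.* Assume $D\neq0$. Passing to a quotient, we may suppose that $D$ has exactly $m=\operatorname{ess}D$ variables, so that $e\mapsto T(e)$ is injective.

A quadratic form with no definite plane is a product of two real linear forms. So by (b), at every real zero $e$ of $D$, the restriction of $T(e)$ to $\ker T(e,e,\cdot)$ has rank at most two. Consequently

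$$\operatorname{rank}T(e)\le4\qquad\text{whenever }D(e)=0.\tag{3.5}$$

*Case 1: $D=\ell Q$ is reducible over $\mathbb R$.* If $Q$ is semidefinite, its rank is at most two by (a). If $Q$ is indefinite, choose a smooth real zero $e$ of $Q$ with $\ell(e)\ne0$. On the tangent hyperplane at $e$, the form $T(e)$ is a nonzero multiple of the restriction of $Q$, which has rank $\operatorname{rank}Q-2$. So $\operatorname{rank}Q\le4$. In either case $m\le5$.

*Case 2: $D$ is irreducible over $\mathbb R$.* Since $D$ changes sign, it divides every polynomial that vanishes on its real zeros [4]. By (3.5), it divides all minors of order five of $T(v)$.

Let $\rho$ be the generic rank of $T(v)$. If $\rho>4$, the Smith normal form over the local ring of the prime ideal $(D)$ shows that all minors of order $\rho$ are divisible by $D^{\rho-4}$. Comparing degrees gives $3(\rho-4)\le\rho$. Thus $\rho\le6$.

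If $\rho=6$, all these minors are constant multiples of $D^2$. The kernel of $T(v)$ is then the same for all generic $v$. It must be zero by injectivity, so $m=6$.

Let $\rho\le5$, and let $N=\ker T(v_0)$ at a real point where the rank is $\rho$. The rank of $T(v_0)+\varepsilon T(v)$ cannot exceed $\rho$, so $T(v,N,N)=0$ for every $v$. By (b), each $T(w)$ with $w\in N$ is a product of two real linear forms.

Suppose $\dim N\ge3$. By Bertini's theorem on reducible linear systems, the forms $T(w)$, $w\in N$, either all depend on two fixed variables or have a common linear factor. The first alternative would include a definite binary form, which is excluded. So $T(w)=\ell\,\ell_w$ for a fixed real linear form $\ell$.

Choose a real zero $e$ of $D$ with $\ell(e)\ne0$. The map

$$w\mapsto 2T(w,e,\cdot)=\ell(e)\ell_w+\ell_w(e)\ell$$

is injective on $N$. Indeed, if the right side vanishes, evaluation at $e$ gives $\ell_w(e)=0$, and then $\ell_w=0$. Thus $N$ is isotropic for $T(e)$ and meets its kernel trivially. This forces $\operatorname{rank}T(e)\ge2\dim N\ge6$, contrary to (3.5).

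Hence $m=\rho+\dim N\le7$. □

The next lemma uses the Euler class method familiar from Dvoretzky-type theorems for polynomials; see [7].

**Lemma 3.10.** *Let $C$ be a cubic form on $\mathbb R^d$, $d\ge231$, and let $V$ be a subspace of dimension $16$. There are planes $X_1,X_2$, orthogonal to each other and to $V$, and linear forms $\ell_1,\ell_2$ on $V$, such that*

$$C(v+x_1+x_2)=C(v)+\ell_1(v)|x_1|^2+\ell_2(v)|x_2|^2\tag{3.6}$$

*for $v\in V$ and $x_i\in X_i$.*

*Proof.* The space $\{x\perp V:T(x,V,V)=0\}$ has dimension at least $d-16-136\ge79$. Let $W$ be the complexification of a $79$-dimensional subspace of it.

Let $B$ run over $17$ bilinear forms: the inner product, and the forms $T(v_i)$ for a basis $(v_i)$ of $V$. Extend all forms complex multilinearly. For unit vectors $a,b\in W$ impose the $68$ equations

$$B(a,a)=B(a,b)=B(a,\bar b)=B(b,b)=0 .$$

Require also that $T$ vanish on all triples from $\{a,\bar a,b,\bar b\}$, with repetitions allowed. Up to conjugation this adds $10$ equations.

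Under $(a,b)\mapsto(e^{i\alpha}a,e^{i\beta}b)$, each of the $78$ left sides is multiplied by a character $e^{i(j\alpha+k\beta)}$ with $(j,k)\ne(0,0)$. Together they define a continuous section of a sum of $78$ complex line bundles over $\mathbb{CP}^{78}\times\mathbb{CP}^{78}$. Its Euler class is

$$\prod(jx+ky)\in\mathbb Z[x,y]/(x^{79},y^{79}).$$

This is a nonzero polynomial of degree $78$, so the class is nonzero and the section has a zero.

At a zero, take $X_1=\operatorname{span}(\operatorname{Re}a,\operatorname{Im}a)$ and $X_2=\operatorname{span}(\operatorname{Re}b,\operatorname{Im}b)$. These are orthogonal planes. Every $B$ is scalar on each of them and vanishes on $X_1\times X_2$, and $C$ vanishes on $X_1\oplus X_2$. This gives (3.6). □

**Proposition 3.11.** *If $d\ge231$ and $C$ is an admissible cubic form on $\mathbb R^d$, there is a unique linear form $\ell$ with $\operatorname{ess}(C-\ell|u|^2)\le7$.*

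*Proof.* If $\ell\neq0$, then $\operatorname{ess}(\ell|u|^2)$ equals the dimension of the space. So $\ell$ is unique, if it exists, on any space of dimension at least $15$.

*Step 1: subspaces of dimension $16$.* Let $\dim V=16$ and apply Lemma 3.10. Put $D=C|_V-\ell_1|v|^2$ and $\lambda=\ell_2-\ell_1$. Then

$$C\equiv D(v)+\lambda(v)|x_2|^2\quad\text{on }V\oplus X_1\oplus X_2 .$$

We show that $\operatorname{ess}D\le7$.

First, $D$ has property (a) of Lemma 3.9. Otherwise, on a suitable three-dimensional subspace of $V$, it would be a nonzero linear form times a positive definite form. Proposition 3.7 with $X=X_1$ excludes this.

Suppose $\lambda\ne0$. If $D(e)=0$ and $\lambda(e)=1$, then $C\equiv t|x_2|^2$ on the vectors $x_1+x_2+te$, again contrary to Proposition 3.7. So $D$ has no zero outside $\ker\lambda$. Being odd, it has opposite constant signs on the two sides of this hyperplane. Hence $D=\lambda Q$ with $Q$ semidefinite, and (a) gives $\operatorname{ess}D\le3$.

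Suppose $\lambda=0$. We verify property (b). If it failed for $e$ and $\Pi$, then, after replacing $e$ by $-e$ if necessary, there would be a linear isomorphism $J:X_2\to\Pi$ with

$$D(te+\delta Jx_2)=\delta^2\big(t|x_2|^2+\delta D(Jx_2)\big).$$

Consider the embeddings

$$x_1+x_2+te\ \mapsto\ x_1+x_2+te+\delta Jx_2 .$$

As $\delta\to0$ they tend to an isometry. By polar decomposition they become isometric after composition with linear maps that tend to the identity. By Lemma 3.3, $t|x_2|^2$ would then be a limit of admissible forms on $X_1\oplus X_2\oplus\mathbb Re$, and so would be admissible. This contradicts Proposition 3.7. Thus (b) holds, and Lemma 3.9 gives $\operatorname{ess}D\le7$.

*Step 2: gluing.* Each $16$-dimensional $V$ now carries a unique $\ell_V$ with $\operatorname{ess}(C|_V-\ell_V|v|^2)\le7$. If $\dim(V\cap V')=15$, uniqueness gives $\ell_V=\ell_{V'}$ on $V\cap V'$. Any two $16$-dimensional subspaces through a vector $v$ are joined by a chain of such pairs, all containing $v$. Hence $\ell(v)=\ell_V(v)$ is well defined, and it is linear.

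Suppose that $C-\ell|u|^2$ had eight linearly independent directional derivatives. Their values at eight suitable points would form a nonsingular matrix. A $16$-dimensional subspace containing the eight directions and the eight points would contradict Step 1. □

### 3.4. The structure of stable sets

We use the Maschke–Pick–Berwald theorem in the following form [12]. A connected smooth hypersurface of dimension at least two, with definite second fundamental form and with $C_x\equiv0$ at every point, is contained in a quadric. Here $C_x$ is defined by the expansion in (3.1).

**Proposition 3.12.** *Let $\varphi$ be smooth on an open subset of $\mathbb R^d$, with positive definite Hessian $H$. Suppose that*

$$D^3\varphi(a,b,e)=\Delta(a,b,e)+\omega(a)H(b,e)+\omega(b)H(a,e)+\omega(e)H(a,b),\tag{3.7}$$

*where $\omega$ is a smooth one-form and $N=\{a:\Delta(a,\cdot,\cdot)=0\}$ has constant dimension $r\ge3$. Then each point of the graph of $\varphi$ lies in an affine subspace $L$ of dimension $r+1$, transversal to the graph, whose intersection with the graph is contained, near that point, in a quadric of $L$.*

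*Proof.* Put $\Omega(c,a)=(\partial_c\omega)(a)-\omega(c)\omega(a)$. Differentiate (3.7) in the direction $c$, and substitute (3.7) for $\partial_cH$. This expresses $D^4\varphi(c,a,b,e)$ as

$$\Theta(c;a,b,e)=(\partial_c\Delta)(a,b,e)+\sum_{\text{cyclic in }a,b,e}\big[\Omega(c,a)H(b,e)+\omega(a)\Delta(c,b,e)\big]$$

plus twice the sum of the six products $\omega(\cdot)\omega(\cdot)H(\cdot,\cdot)$ in the four vectors. That sum is symmetric, so $\Theta$ is symmetric in all four arguments.

Take $b=e\in N$. All terms containing $\Delta$ vanish. For the derivative term, this follows by differentiating $\Delta(a,b,b)=0$ for a section $b$ of $N$. Hence

$$\Omega(c,a)H(b,b)+2\Omega(c,b)H(a,b)$$

is symmetric in $a$ and $c$. Choosing $b\ne0$ that is $H$-orthogonal to $a$ and $c$ shows that $\Omega$ is symmetric. Then taking $a=b$ shows that every nonzero $b\in N$ is an eigenvector of $H^{-1}\Omega$. So there is a scalar function $\mu$ with

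$$\Omega(\cdot,b)=\mu H(\cdot,b)\qquad(b\in N).$$

Now let $a,c$ be sections of $N$, and let $b,e$ be arbitrary. The identity $\Theta(c;a,b,e)=\Theta(b;a,c,e)$ reduces to

$$(\partial_c\Delta)(a,b,e)=H(a,c)\,(\Omega-\mu H)(b,e).$$

The left side equals $-\Delta(\partial_ca,b,e)$. Since $w\mapsto\Delta(w,\cdot,\cdot)$ is injective modulo $N$, there is locally a smooth vector field $\nu$ with

$$\partial_ca-H(a,c)\nu\in N .\tag{3.8}$$

By the symmetry of $H$, the distribution $N$ is integrable.

Lift a small leaf to the graph by $x(u)=(u,\varphi(u))$, and call the result $\Lambda$. Put $\xi=dx(\nu)+(0,1)$, which is transversal to the graph. In local coordinates on $\Lambda$, (3.8) says that

$$x_{ij}=h_{ij}\xi\pmod{T\Lambda},$$

with $(h_{ij})$ positive definite. Differentiating once more gives

$$h_{ij}\xi_k=h_{ik}\xi_j\pmod{T\Lambda+\mathbb R\xi}.$$

Contract with the inverse of $(h_{ij})$. Since $r>1$, we get $\xi_k\in T\Lambda+\mathbb R\xi$. This subspace is therefore constant along $\Lambda$.

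Thus $\Lambda$ lies in a transversal affine subspace $L$ of dimension $r+1$, and it is open in the intersection of $L$ with the graph. Compute the cubic form of this intersection with the $y$-axis along $\xi$. By (3.7) it is $\equiv0$ at every point of $\Lambda$. The Maschke–Pick–Berwald theorem finishes the proof. □

**Theorem 3.13.** *Let $n\ge232$, let $K\subset\mathbb R^n$ be compact, and suppose that $K$ or $\partial K$ is stable.*

(i) *Each point $x$ of a dense open subset of the round points lies in an affine subspace $L$ of dimension at least $n-7$, transversal to $\partial K$ at $x$, such that $L\cap\partial K$ is contained near $x$ in a quadric of $L$.*

(ii) *If $K$ is a convex body with $C^\infty$ boundary, then each point of a dense open subset of $\partial K$ lies in an affine subspace $L$ such that $K\cap L$ is an ellipsoid of dimension at least $n-7$.*

*Proof.* (i) Work in a graph chart at a round point. By Propositions 3.4 and 3.11, on a dense open set there is a unique $\omega$ for which the kernel $N$ in (3.7) has codimension at most seven. By uniqueness, $\omega$ and $N$ are semialgebraic. So on a smaller dense open set, $\omega$ is analytic and $\dim N$ is locally constant. Apply Proposition 3.12.

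(ii) The boundary is smooth and semialgebraic, hence analytic, and it is connected. Its Gauss curvature is analytic, nonnegative and not identically zero. So it is positive on a dense open set. By convexity, all points of this set are round.

Take $x$ and $L$ as in (i). By transversality, $L$ meets the interior of $K$. Therefore $L\cap\partial K$ is a connected analytic hypersurface of $L$, namely the boundary of the convex body $K\cap L$. A nonzero quadratic $q$ on $L$ vanishes on an open part of it, and hence on all of it.

Choose an interior point $o$ of $K\cap L$ with $q(o)\ne0$, and normalize so that $q(o)<0$. On every line in $L$ through $o$, the polynomial $q$ has a root on each side of $o$. Its leading form is thus positive definite, and $K\cap L=\{q\le0\}$ is an ellipsoid. □

**Corollary 3.14.** *Let $n\ge232$. Let $p$ be a real polynomial whose homogenization $\hat p$ has no critical point in $\mathbb C^{n+1}\setminus\{0\}$, and suppose that $K=\{p\le0\}$ is compact and nonempty. The following are equivalent:*

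(i) *$K$ is stable;*

(ii) *$\partial K$ is stable;*

(iii) *$K$ is an ellipsoid.*

*Proof.* Section 2 shows that (iii) implies (i) and (ii). Conversely, assume (i) or (ii). Since $\nabla p\neq0$ on $\{p=0\}$, the set $K$ is a smooth compact domain, so it has round points.

Take $L$ and a quadric $\{q=0\}\subset L$ from Theorem 3.13(i). This quadric contains a positively curved piece of hypersurface on which $p$ vanishes. Hence $q$ is irreducible and divides $p|_L$. Extending $q$ to $\mathbb R^n$ and homogenizing, we obtain

$$\hat p=\hat qB+\sum_{i=1}^k\ell_iA_i,\qquad k\le7,$$

where the $\ell_i$ are the homogenized equations of $L$.

If $\deg p\ge3$, each of the at most $16$ forms $\hat q,B,\ell_i,A_i$ is zero or has positive degree. They then have a common nonzero complex root, which is a critical point of $\hat p$. Therefore $\deg p\le2$, and the compact domain $K$ is an ellipsoid. □

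**Remark 3.15.** Theorem 3.13 gives a necessary condition only. We do not decide whether every stable convex body with $C^\infty$ boundary is an ellipsoid in high dimension. In particular, the theorem does not settle the case of bodies of revolution, which satisfy its conclusion. The constants $7$ and $232$ are not claimed to be optimal.

## Conclusion

In dimension at least $232$, a smooth convex body on which all quadratic problems share an exact semidefinite relaxation has ellipsoidal sections of codimension at most seven. In those dimensions, and among bodies defined by a nonsingular projective hypersurface, the Lagrangian stability established in [13] characterizes ellipsoids. For the other bodies in that class, and for the $\ell_p$ balls with $1<p<\infty$, $p\ne2$, from dimension seven on, no finite quadratic description and no relaxation of fixed order closes the duality gap for all quadratic objectives.

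## References

[1] K. M. Anstreicher, S. Burer: Computable representations for convex hulls of low-dimensional quadratic forms, Math. Program. 124, 33–43, 2010.

[2] V. Bhattiprolu, E. Lee, A. Naor: A framework for quadratic form maximization over convex sets through nonconvex relaxations, Proc. 53rd ACM STOC, 2021.

[3] G. Blekherman, G. G. Smith, M. Velasco: Sums of squares and varieties of minimal degree, J. Amer. Math. Soc. 29, 893–913, 2016.

[4] J. Bochnak, M. Coste, M.-F. Roy: Real Algebraic Geometry, Springer, Berlin, 1998.

[5] M. Bodirsky, M. Kummer, A. Thom: Spectrahedral shadows and completely positive maps on real closed fields, arXiv:2206.06312.

[6] S. Burer, K. M. Anstreicher: Second-order-cone constraints for extended trust-region subproblems, SIAM J. Optim. 23, 432–451, 2013.

[7] V. L. Dol'nikov, R. N. Karasev: Dvoretzky type theorems for multivariate polynomials and sections of convex bodies, Geom. Funct. Anal. 21, 301–318, 2011.

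[8] H. Fawzi: The set of separable states has no finite semidefinite representation except in dimension $3\times2$, Comm. Math. Phys. 386, 1319–1335, 2021.

[9] J. Gouveia, P. A. Parrilo, R. R. Thomas: Lifts of convex sets and cone factorizations, Math. Oper. Res. 38, 248–264, 2013.

[10] J. W. Helton, J. Nie: Sufficient and necessary conditions for semidefinite representability of convex hulls and sets, SIAM J. Optim. 20, 759–791, 2009.

[11] R. Hildebrand: Semi-definite representations for sets of cubics on the two-dimensional sphere, J. Optim. Theory Appl. 195, 2022.

[12] K. Nomizu, U. Pinkall: Cubic form theorem for affine immersions, Results Math. 13, 338–362, 1988.

[13] Pham Dinh Tao, Le Thi Hoai An: Lagrangian stability and global optimality in nonconvex quadratic minimization over Euclidean balls and spheres, J. Convex Anal. 2, 263–276, 1995.

[14] C. Scheiderer: Spectrahedral shadows, SIAM J. Appl. Algebra Geom. 2, 26–44, 2018.

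[15] C. Scheiderer: Semidefinite representation for convex hulls of real algebraic curves, SIAM J. Appl. Algebra Geom. 2, 1–25, 2018.

[16] G. Stengle: Integral solution of Hilbert's seventeenth problem, Math. Ann. 246, 33–39, 1979.

[17] J. F. Sturm, S. Zhang: On cones of nonnegative quadratic functions, Math. Oper. Res. 28, 246–267, 2003.

[18] W. Zhu, C. Cartis: Sufficiently regularized nonnegative quartic polynomials are sum-of-squares, arXiv:2601.20418, 2026.
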